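# How Far Can Faking It Go? Lower Bounds for FedCOG That Hold for Every Data Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCOG (Ye et al., 2024) counters data heterogeneity by letting each client generate inputs, label them with the global model, and distill on them. We prove lower bounds that hold even if the generator knows all clients' data and picks arbitrary inputs and weights for every client and round.

Our main results concern cross-entropy training with exact local solves, for interpolating softmax models whose logits are linear in the parameters. Suppose that, at one input held by all clients, some class has the same frequency for everyone and no client matches the pooled label distribution. After a FedAvg warm start, every generator then leaves excess loss $\Omega(1/T^2)$ after $T$ rounds, and this order is attained. With $K$ equally weighted clients and initial predictions within a factor two of optimal, the worst-case excess loss of the best generator is $\Theta(\min\{1,K^2/T^2\})$. On the hard instance, gradient descent converges geometrically at a rate independent of $K$.

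For $\tau\ge2$ stable local gradient steps and an even number of clients, we also give a smooth nonconvex instance on which no generator improves the tuned $T^{-2/3}$ heterogeneity term in the bound of Ye et al.

## 1 Introduction

In federated learning (FL), clients train on their own data and a server averages their models (McMahan et al., 2017). When the data are heterogeneous, this average is biased.

FedCOG (Ye et al., 2024) acts on the data to reduce the bias. Each client synthesizes complementary inputs and distills the global model on them. The server only averages, so secure aggregation remains available. Ye et al. prove a FedAvg-type guarantee when the generated data are shared, and they suggest stronger generative models as a next step.

How much could a stronger generator gain? The usual lower bounds for FedAvg do not say. They exploit clients with different quadratic curvatures, and a client-specific quadratic penalty can equalize those curvatures and remove the bias. Complementary data supply exactly such client-specific penalties.

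We find an obstruction that survives this freedom. Distillation mixes class probabilities arithmetically, while the server combines them geometrically. By Hölder's inequality, any disagreement between local models then inflates a class on which the clients agree. Near the optimum, removing the old inflation requires new disagreement.

Our contributions are as follows.

- For interpolating softmax models with exact local solves, we give a condition on the label counts and the initial model under which every generator has excess loss $\Omega(1/T^2)$ (Theorem 1). For two clients with full support and a FedAvg warm start, we obtain a complete dichotomy (Corollary 1).
- In the same model class, with equal weights and a start within a factor two of optimal, we determine the worst-case rate of the best generator: $\Theta(\min\{1,K^2/T^2\})$. Shared data attain it (Theorems 2 and 3).
- For $\tau\ge2$ local SGD steps and even $K$, we show that no generator improves the tuned worst-case bound of Ye et al., provided heterogeneity is large enough and that bound is nontrivial (Theorem 4 and Corollary 2).

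## 2 Related Work

**Lower Bounds under Data Heterogeneity.** The closest earlier result is that of Karimireddy et al. (2020), who prove an $\Omega(1/T^2)$ bound for FedAvg on a strongly convex quadratic problem. Their learning rates may vary between rounds but are common to all clients. Glasgow et al. (2022) and Patel et al. (2024; 2026) establish $T^{-2/3}$ heterogeneity terms for convex Local SGD. Yuan and Li (2022) prove nonconvex upper bounds for FedProx (T. Li et al., 2020). Charles and Konečný (2021) and Wang (2026) quantify the fixed-point bias of local updates. Wang's exact frontier concerns one fixed update filter and explicitly excludes client-dependent or changing ones.

Our bounds fix the instance first. They then allow each client's distillation term to be chosen anew in each round, with full knowledge of that instance.

**Data Generation in FL.** Zhu et al. (2021) analyze generalization for generator-based distillation. B. Li et al. (2023) show that shuffling labelled synthetic data between clients reduces gradient dissimilarity. Data labelled by the current global model behave differently, because their gradient at that model is zero. We know of no earlier lower bound covering all such data.

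**Pooling of Predictions.** The contrast between arithmetic and geometric pooling is classical (Genest and Zidek, 1986). The identity expressing a geometric pool's normalizer through KL divergences appears in Heskes (1998). Hasan et al. (2024) show that multiplying local predictive posteriors causes overconfidence in one-round FL. We add a bound on how quickly any sequence of later rounds can repair the pooling error.

## 3 Problem Formulation

There are $K\ge2$ clients with task losses $F_k$ and weights $\pi_k>0$ summing to one. Write $F=\sum_k\pi_kF_k$, $F^*=\inf F$ and $\pi_{\min}=\min_k\pi_k$. The model predicts the distribution $p(\theta;x)$ at input $x$.

In round $t$, a **generator** gives client $k$ a finitely supported function $\lambda_k^t\ge0$ on inputs. The client trains on

$$\Phi_k^t(\theta)=F_k(\theta)+\sum_x\lambda_k^t(x)\,\mathrm{KL}\big(p(\theta^t;x)\,\|\,p(\theta;x)\big)\tag{1}$$

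and returns $\theta_k^t$. The server sets $\theta^{t+1}=\sum_k\pi_k\theta_k^t$.

This is the FedCOG objective, with the generated dataset and the coefficient $\lambda_{kd}$ absorbed into $\lambda_k^t$. FedAvg is the case $\lambda_k^t=0$. The generator may use all clients' data, the whole history, the horizon $T\ge1$ and its own randomness.

The distillation term is minimized at $\theta^t$, so $\nabla\Phi_k^t(\theta^t)=\nabla F_k(\theta^t)$. The quantity bounded by Ye et al. is therefore $\min_t\mathbb E\|\nabla F(\theta^t)\|^2$. Unmarked norms are Euclidean.

## 4 Methodology

For each kind of local training, we find a quantity that no generator can move quickly.

### 4.1 Exact Local Training

Consider one input and three classes. Let two equally weighted clients have label distributions $(0.5,0.45,0.05)$ and $(0.5,0.05,0.45)$. Both give the first class probability $0.5$, but averaging their logits gives it $0.625$.

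With distillation, each client moves only a fraction $s$ of the way towards its labels. Near the optimum, the surplus $\Gamma$ of the first class then evolves roughly as $(1-s)\Gamma+s^2$, which suggests $\Gamma\approx1/T$.

A generator can, however, freeze clients or steer the model far away, to where the clients move in agreement. We therefore argue backwards from round $T$. A small final surplus forces the entire run to have stayed near its endpoint. In that case the initial surplus was never removed.

### 4.2 Finitely Many Local Steps

For gradient steps we use a long, gently sloping valley. Half of the clients pull towards each wall. On periodically repeated stretches, a sideways move also pushes a client backwards. A curved potential accounts for the generator's freedom to favour one half of the clients, and we show that no stretch can be jumped over.

### 4.3 Discussions

**Scope.** The first argument needs exact solves, an interpolating model that is linear in its parameters, and an input common to all clients. The second is a worst-case construction with a loss other than cross-entropy. In its model, every generated dataset acts as an isotropic proximal term. Neither argument concerns the test accuracy of the networks trained by Ye et al.

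**Labels.** It is essential that the labels come from the global model. A fully informed generator allowed arbitrary labels could complete each local dataset to a multiple of the pooled dataset and finish in one round.

## 5 Theoretical Convergence Analysis

### 5.1 Exact Local Training

**Assumption 1 (Interpolating Softmax Model).** The model is $p(\theta;x)=\mathrm{softmax}(\theta\phi(x))$, and the features $\phi(x)$ of any finitely many distinct inputs are linearly independent. The losses are $F_k=-\sum_{x,c}r_k(x,c)\log p_c(\theta;x)$, where each $r_k$ is a finitely supported distribution.

This covers next-token tables. It also covers every strictly positive definite kernel, such as a Gaussian kernel on images, with no restriction on the generated images.

Put $\bar r=\sum_k\pi_kr_k$, $\bar n(x)=\sum_c\bar r(x,c)$ and $p^*(x)=\bar r(x,\cdot)/\bar n(x)$. Summing over training inputs,

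$$F(\theta)-F^*=\sum_x\bar n(x)\,\mathrm{KL}\big(p^*(x)\,\|\,p(\theta;x)\big).\tag{2}$$

**Assumption 2 (Exact Solves).** Each objective (1) has a minimizer, and the client returns one.

**Assumption 3 (Mixed Class).** There are an input $x$, a class $0$ and weights $w_i\ge0$ for $i\ne0$ such that

$$r_k(x,0)=\sum_{i\ne0}w_i\,r_k(x,i)>0\quad\text{for all }k.$$

Moreover, the probability vectors $Q_k(i)=w_ir_k(x,i)/r_k(x,0)$ and $P^*(i)=w_ip_i^*(x)/p_0^*(x)$ satisfy $D:=\min_k\|Q_k-P^*\|>0$.

For example, suppose that all clients hold $x$ and give class $0$ the same conditional frequency $f\in(0,1)$. Then $w_i=f/(1-f)$ works, and $D>0$ says that no client's label distribution at $x$ equals $p^*(x)$.

For a prediction $p$ at $x$, define its **surplus** and its **profile** by

$$\Gamma(p)=\frac{p_0}{\sum_iw_ip_i}-1,\qquad P(p)(i)=\frac{w_ip_i}{\sum_jw_jp_j}.$$

The optimum has surplus $0$ and profile $P^*$. Write $\Gamma_t$ and $P^t$ for their values at $\theta^t$.

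**Assumption 4 (Initial Surplus).** $\Gamma_0>0$.

The following lemma drives the analysis.

**Lemma 1 (Persistent Surplus).** *Under Assumptions 1–3, let $P_1,\dots,P_K$ be the profiles of the local models in round $t$. There are $s_k\in(0,1]$ with $P_k=(1-s_k)P^t+s_kQ_k$. Put*

$$J_t=\sum_k\pi_k\mathrm{KL}(P^{t+1}\|P_k),\qquad \rho_t=e^{J_t}\prod_k(1-s_k)^{\pi_k}.$$

*Then $0\le\rho_t\le1$ and $P^{t+1}\ge\rho_tP^t$ entrywise. If $\Gamma_t\ge0$, then*

$$\Gamma_{t+1}\ge\rho_t\Gamma_t+J_t.\tag{3}$$

*A round without generated data gives $\Gamma_{t+1}>0$, whatever the value of $\Gamma_t$.*

Thus Assumption 4 is automatic after an exact FedAvg warm start. Such a start is defined when every client sees every class at each of its inputs. Ye et al. also start from FedAvg in their experiments.

**Theorem 1 (Lower bound for every generator).** *Under Assumptions 1–4, let $W=\max\{1,\max_iw_i\}$. Every run of every generator satisfies*

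$$F(\theta^T)-F^*\ \ge\ \frac{\bar n(x)\,p_0^*(x)^2}{8W^2}\,\min\Big\{\frac{\Gamma_0}2,\ \frac{\pi_{\min}D^2}{10^4\,T}\Big\}^2 .$$

The bound holds on each such instance, and its order in $T$ is attained.

**Theorem 2 (Upper bound with shared data).** *Under Assumptions 1 and 2, suppose that $p^*(x)/B\le p(\theta^0;x)\le Bp^*(x)$ entrywise at all training inputs, where $B\ge2$. Put $R=1/\pi_{\min}$. The shared weights $\lambda_k^t(x)=\bar n(x)(t+8BR)/4$ give*

$$F(\theta^T)-F^*\le\frac{256B^5R^2}{(T+8BR)^2}.$$

This generator distills on the pooled inputs with a linearly growing coefficient. It is a benchmark, not a private algorithm. Its dependence on the number of clients is also optimal.

**Theorem 3 (Worst-case rate of the best generator).** *Consider all instances and initial models satisfying the hypotheses of Theorem 2 with $\pi_k=1/K$ and $B=2$. With universal constants, for all $K\ge2$ and $T\ge1$,*

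$$\sup_{\rm instance}\ \inf_{\rm generator}\ \big(F(\theta^T)-F^*\big)=\Theta\big(\min\{1,K^2/T^2\}\big).$$

*The hard instance has one input and classes $0,\dots,K$. Client $k$ holds classes $0$ and $k$ in equal proportions, and the initial prediction is $(\frac23,\frac1{3K},\dots,\frac1{3K})$.*

For two clients, a mixed class is the only obstruction.

**Corollary 1 (Dichotomy for two clients).** *Under Assumptions 1 and 2, let $K=2$ and let $r_k(x,c)>0$ for both clients, all training inputs and all classes. Let $\theta^0$ be the output of a FedAvg round.*

1. *If $c\mapsto r_1(x,c)/r_2(x,c)$ takes at least three values at some $x$, the best achievable excess loss is $\Theta(1/T^2)$.*
2. *Otherwise, some generator reaches $F^*$ in finitely many rounds.*

See Appendices A.1–A.5 for the proofs.

### 5.2 Finitely Many Local Steps

We now drop Assumptions 1–4. Clients run gradient steps on (1), starting from $\theta^t$.

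**Assumption 5 (Smooth Heterogeneous Losses).** The weights are $\pi_k=1/K$. Each $F_k$ is $L$-smooth and bounded below, $F(\theta^0)-F^*\le\Delta$, and $\frac1K\sum_k\|\nabla F_k-\nabla F\|^2\le\kappa^2$ everywhere.

**Assumption 6 (Stable Local Steps).** Each learning rate is at most the inverse smoothness constant of the corresponding $\Phi_k^t$. In each round, either every client takes at least three steps, or all take two steps with a common learning rate.

Within these limits, the generator may also choose each client's learning rate and number of steps in every round.

**Theorem 4 (Lower bound on stationarity).** *There is a universal $c>0$ with the following property. For all $L,\Delta,\kappa>0$, $T\ge1$ and even $K$, there is a two-parameter model with losses satisfying Assumption 5 on which every run with exact gradients that obeys Assumption 6 has*

$$\min_{t\le T}\|\nabla F(\theta^t)\|^2\ge c\,\min\big\{\kappa^2,\ L\Delta,\ (L\Delta\kappa/T)^{2/3}\big\}.$$

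The proof also covers FedProx with fully informed, client-specific proximal weights.

**Corollary 2 (Tightness of the FedCOG bound).** *Let $K$ be even, and let all clients take $\tau\ge2$ steps per round with independent unbiased stochastic gradients of variance at most $\sigma^2$. Suppose that $\kappa^2\ge\max\{L\Delta/T,\sigma^2/\tau\}$ and that generators cannot see future noise. Under Assumptions 5 and 6, with the supremum over models, losses and gradient oracles,*

$$\sup_{\rm instance}\inf_{\rm generator}\min_{t\le T}\mathbb E\|\nabla F(\theta^t)\|^2=\Theta\Big(\min\Big\{L\Delta,\ \sigma\sqrt{\tfrac{L\Delta}{K\tau T}}+\Big(\tfrac{L\Delta\kappa}T\Big)^{2/3}\Big\}\Big).$$

The upper bound is that of Ye et al. with no generated data. The lower bound on the noise term is due to Arjevani et al. (2023), and Theorem 4 supplies the heterogeneity term. See Appendices A.6 and A.7.

## 6 Examples

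**Comparison with gradient descent.** On the instance of Theorem 3, exact FedCOG needs $\Theta(K/\sqrt\varepsilon)$ rounds to reach a small excess loss $\varepsilon$. Now take $\phi=1$ and run gradient descent with step size one. The private classes remain symmetric, and the log-odds $y$ of class $0$ obey

$$y\leftarrow y-(1+1/K)\big(\mathrm{sigmoid}(y)-\tfrac12\big).$$

The sigmoid has slope in $[2/9,1/4]$ on $[0,\log2]$, so $0\le y_t\le(7/9)^t\log2$. Hence $O(\log(1/\varepsilon))$ rounds suffice for every $K$.

**Dirichlet label shift.** Let $\pi_kr_k(x,c)=A_{kc}\bar r(x,c)$, where column $c$ of $A$ splits class $c$ among the clients. Take an input at which all classes are possible. Assumption 3 holds if one column of $A$ is a strictly positive combination of $K$ linearly independent other columns, because the $Q_k$ are then linearly independent. For i.i.d. Dirichlet columns, each block of $K+1$ classes has this property with a fixed positive probability. So for fixed $K$, Assumption 3 fails with probability exponentially small in the number of classes.

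## 7 Conclusion and Future Works

Under exact local training of interpolating softmax models, one mixed class with an initial surplus limits every generator to excess loss of order $1/T^2$. In the worst case, the number of rounds also grows linearly with the number of clients. For finitely many steps, the bound of Ye et al. is optimal in the regime of Corollary 2. We leave open the regime $\sigma^2>\tau\kappa^2$, and the instance-wise rate for cross-entropy with a fixed number of gradient steps.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.
- Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- C. Genest, J. Zidek. Combining probability distributions: a critique and an annotated bibliography. *Statistical Science*, 1986.
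- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- M. Hasan, G. Zhang, K. Guo, X. Chen, P. Poupart. Calibrated one round federated learning with Bayesian inference in the predictive space. AAAI, 2024.
- T. Heskes. Selecting weighting factors in logarithmic opinion pools. NIPS 10, 1998.
- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.
- B. Li et al. Synthetic data shuffling accelerates the convergence of federated learning under data heterogeneity. arXiv:2306.13263, 2023.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
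- K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
- R. Ye, Y. Du, Z. Ni, S. Chen, Y. Wang. Fake it till make it: federated learning with consensus-oriented generation. ICLR, 2024. arXiv:2312.05966.
- X.-T. Yuan, P. Li. On convergence of FedProx: local dissimilarity invariant bounds, non-smoothness and beyond. arXiv:2206.05187, 2022.
- Z. Zhu, J. Hong, J. Zhou. Data-free knowledge distillation for heterogeneous federated learning. ICML, 2021.

## A Appendix

Auxiliary notation is local to each subsection.

### A.1 Preliminaries and Proof of Lemma 1

Up to a constant, (1) is a sum over inputs of cross-entropies with class weights $r_k(x,\cdot)+\lambda_k^t(x)p(\theta^t;x)$. By Assumption 1, these terms can be minimized separately. Fix an input that has positive total weight at every client, and suppress it from the notation. If the global prediction there is $p$, the local predictions and the next global prediction are

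$$p_k\propto r_k+\lambda_kp,\qquad p^+\propto\prod_kp_k^{\pi_k}.\tag{4}$$

The second formula holds because logits are linear in $\theta$.

**Proof of Lemma 1.** Restrict profiles to the classes with $w_i>0$. Let $m=\sum_iw_ip_i$ and $s_k=r_k(0)/(r_k(0)+\lambda_km)$. By (4) and Assumption 3,

$$P_k=(1-s_k)P^t+s_kQ_k,\qquad\Gamma(p_k)=(1-s_k)\Gamma_t.$$

Let $H=\sum_i\prod_kP_k(i)^{\pi_k}$. By (4), $P^{t+1}=H^{-1}\prod_kP_k^{\pi_k}$. Substituting this into the definition of $J_t$ gives $J_t=-\log H$. Since $P_k\ge(1-s_k)P^t$, we get $P^{t+1}\ge\rho_tP^t$. Summing the entries gives $\rho_t\le1$.

Again by (4),

$$1+\Gamma_{t+1}=e^{J_t}\prod_k\big(1+(1-s_k)\Gamma_t\big)^{\pi_k}.$$

If $\Gamma_t\ge0$, Hölder's inequality bounds the product below by $1+\Gamma_t\prod_k(1-s_k)^{\pi_k}$. Together with $e^{J_t}\ge1+J_t$, this proves (3).

Without generated data, all $s_k=1$ and $\Gamma_{t+1}=e^{J_t}-1$. Now $P^*$ is a convex combination of the $Q_k$, with weights proportional to $\pi_kr_k(0)$. So $D>0$ implies that the $Q_k$ are not all equal, and $J_t>0$. ∎

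We record two consequences. First, if $\Gamma_0\ge0$, unrolling (3) gives, for every $t<T$,

$$\Gamma_T\ge\Big(\prod_{u=t+1}^{T-1}\rho_u\Big)\sum_{u=t}^{T-1}J_u,\qquad \Gamma_T\ge\Gamma_0\prod_{u=0}^{T-1}\rho_u.\tag{5}$$

Second, for $0<\varepsilon\le1$,

$$F(\theta^T)-F^*<\frac{\bar n\,(p_0^*)^2\varepsilon^2}{8W^2}\quad\Longrightarrow\quad\Gamma_T<\varepsilon\ \text{ and }\ \|P^T-P^*\|_1<\varepsilon.\tag{6}$$

To see this, let $p$ be the final prediction and $\zeta=\|p-p^*\|_1$. By (2) and Pinsker's inequality, $W\zeta<p_0^*\varepsilon/2$. Since $\sum_iw_ip_i^*=p_0^*$, the sum $m=\sum_iw_ip_i$ satisfies $m\ge p_0^*/2$ and $p_0-m\le W\zeta$. Hence $\Gamma_T\le2W\zeta/p_0^*<\varepsilon$. The bound on the profile follows from $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|b\|_1$, with $a=(w_ip_i)$ and $b=(w_ip_i^*)$.

### A.2 Proof of Theorem 1

**Bounding one round.** Put $\delta_t=\sqrt{J_t/\pi_{\min}}$. We claim that

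$$\|P^{t+1}-P^*\|+\delta_t\le\frac D4\quad\Longrightarrow\quad\rho_t\ge e^{-4\delta_t/D}\ \text{ and }\ \|P^t-P^{t+1}\|\le6\delta_t.\tag{7}$$

A vector with zero sum satisfies $\|v\|^2\le\frac12\|v\|_1^2$. Pinsker's inequality therefore gives $\|P_j-P^{t+1}\|\le\delta_t$ for all $j$, so $\|P_j-P^*\|\le D/4$. In particular $P_j\ne Q_j$ and $s_j<1$. With $b_j=s_j/(1-s_j)$,

$$P_j-P^t=b_j(Q_j-P_j).$$

Choose $k$ with the largest $b_k$. Let $N=\|Q_k-P^*\|\ge D$ and $v=(Q_k-P^*)/N$. Since $P^*$ lies in the convex hull of the $Q_j$, some $l$ has $\langle Q_l-P^*,v\rangle\le0$. Then

$$2\delta_t\ge\langle P_k-P_l,v\rangle\ge b_k(N-D/4)-b_lD/4\ge b_kN/2.$$

It follows that $1/\rho_t\le1+b_k\le1+4\delta_t/D$. Also $\|P^t-P^{t+1}\|\le b_k(N+D/4)+\delta_t\le6\delta_t$. This proves (7).

**Backward induction.** Let $\varepsilon=\min\{\Gamma_0/2,\ \pi_{\min}D^2/(10^4T)\}$, and suppose that the theorem fails. By (6) and $D\le\sqrt2$, we have $\Gamma_T<\varepsilon$ and $\|P^T-P^*\|\le D/8$.

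We show, for $t=T,T-1,\dots,0$, that $\sum_{u=t}^{T-1}\delta_u\le D/70$ and that the hypothesis of (7) holds in rounds $t,\dots,T-1$. This is vacuous for $t=T$.

Assume it for $t+1$. Then $\prod_{u>t}\rho_u\ge e^{-4/70}\ge\frac12$, so (5) gives $\sum_{u\ge t}J_u\le2\varepsilon$. By Cauchy–Schwarz,

$$\sum_{u\ge t}\delta_u\le\sqrt{2T\varepsilon/\pi_{\min}}\le D/70.$$

Applying (7) to the later rounds,

$$\|P^{t+1}-P^*\|+\delta_t\le D/8+6\sum_{u\ge t}\delta_u\le D/4.$$

This completes the induction.

Consequently $\prod_{u\ge0}\rho_u\ge\frac12$. By (5), $\Gamma_T\ge\Gamma_0/2\ge\varepsilon$, a contradiction. ∎

### A.3 Proof of Theorem 2

All training inputs have positive generated weight, so local minimizers exist and (4) applies. Fix one such input. Put $v_i=p_i/p_i^*$, $n=t+8BR$ and $a=4/n$, so that $aBR\le\frac12$.

The ratios $\ell_{ki}=r_k(i)/\bar r(i)$ lie in $[0,R]$ and satisfy $\sum_k\pi_k\ell_{ki}=1$. By (4),

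$$v_i^+=\frac{G_i(v_i)}Z,\qquad G_i(v)=\prod_k(v+a\ell_{ki})^{\pi_k},\qquad Z=\sum_ip_i^*G_i(v_i).$$

The AM–GM inequality, together with $e^y\ge1+y$ and $\log(1+y)\ge y/(1+y)$, gives

$$v+a\ \ge\ G_i(v)\ \ge\ v+\frac{av}{v+aR}\ \ge\ v+a-\frac{a^2R}v.$$

**Bounding the smallest ratio.** We have $Z\le1+a$. Since $1/B+aR\le1$, we also have $G_i(1/B)\ge(1+a)/B$. As $G_i$ is increasing, $v_i\ge1/B$ holds in every round.

**Bounding the spread.** It follows that $Z\ge1+a-a^2BR\ge1+a/2$. The spread $S_t=\max_iv_i-\min_iv_i$ therefore satisfies

$$S_{t+1}\le\frac n{n+2}\Big(S_t+\frac{16BR}{n^2}\Big).$$

Let $M=16B^2R\ge32BR$. Initially $S_0\le B\le M/(8BR)$. If $S_t\le M/n$, then

$$S_{t+1}\le\frac{M(1+\frac1{2n})}{n+2}\le\frac M{n+1}.$$

So $S_T\le M/(T+8BR)$.

Finally, $\sum_ip_i^*v_i=1$ implies $|v_i-1|\le S_T$, and

$$\mathrm{KL}(p^*\|p)=\sum_ip_i^*(v_i-1-\log v_i)\le\sum_ip_i^*\frac{(v_i-1)^2}{v_i}\le BS_T^2.$$

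Substituting into (2) finishes the proof. ∎

### A.4 Proof of Theorem 3

The upper bound is Theorem 2. The stated instance satisfies its hypotheses with $B=2$. It also satisfies Assumptions 3 and 4, with $w_i=1$, $Q_k=e_k$, uniform $P^*$ and $\Gamma_0=1$. For $K<16$, Theorem 1 gives the lower bound. Let $K\ge16$ and $n=K-1$.

**Bounding one round.** We claim that

$$\max_jP^{t+1}(j)\le\tfrac14\ \text{ and }\ J_t<\log\tfrac98\quad\Longrightarrow\quad\frac1{\rho_t}-1\le9J_t+3\sqrt{J_t/n}.\tag{8}$$

Every client misses a class, so the existence of a minimizer forces $s_j<1$. Write $\nu_j=P^t(j)$ and $b_j=s_j/(1-s_j)$. Define $h_j\ge0$ by $(1+h_j)^K=1+b_j/\nu_j$.

The local profiles are $P_j=(\nu+b_je_j)/(1+b_j)$, and their geometric mean gives $P^{t+1}(j)=\rho_t\nu_j(1+h_j)$. Put $d_j=\nu_jh_j$ and $d=\sum_jd_j$. Then $Z:=1/\rho_t=1+d$ and $e^{J_t}=Z^{-1}\prod_j(1+b_j)^{1/K}$. Equivalently,

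$$J_t=\sum_jf_j(h_j)+\log\frac{\prod_j(1+d_j)}Z,\qquad f_j(h)=\frac1K\log\big(1-\nu_j+\nu_j(1+h)^K\big)-\log(1+\nu_jh).$$

Each $f_j$ is nonnegative by Jensen's inequality. The last logarithm is nonnegative as well.

Suppose that $Z\ge2$. Then $d\ge Z/2$ and $d_j\le ZP^{t+1}(j)\le Z/4$, so

$$\sum_{i<j}d_id_j\ge\tfrac12d(d-Z/4)\ge Z^2/16.$$

This gives $J_t\ge\log(1+Z/16)\ge\log\frac98$, which is excluded. Hence $Z<2$ and $\nu_j(1+h_j)\le\frac12$.

For $0\le h\le h_j$, put $Y=(1+h)^n\ge1+nh$. Using $1-\nu_j+\nu_j(1+h)Y\le Y(1+\nu_jh)$,

$$f_j'(h)=\frac{\nu_j(1-\nu_j)(Y-1)}{\big(1-\nu_j+\nu_j(1+h)Y\big)(1+\nu_jh)}\ge\frac{\nu_j(1-\nu_j)(1-1/Y)}{(1+\nu_jh)^2}\ge\frac29\,\nu_j\,\frac{nh}{1+nh}.$$

Integration gives $f_j(h_j)\ge\frac19\nu_j\,nh_j^2/(1+nh_j)$. The function $h\mapsto h^2/(1+nh)$ is convex, so

$$J_t\ge\frac{nd^2}{9(1+nd)}.$$

Thus $d^2\le9J_td+9J_t/n$, which implies (8).

**Backward induction.** Let $\varepsilon=\min\{1,n/T\}/100$, and suppose that $F(\theta^T)-F^*<\varepsilon^2/32$. By (6), $\Gamma_T<\varepsilon$ and $\max_jP^T(j)\le\frac18$.

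Assume that $\prod_{u>t}\rho_u\ge\frac12$, which is true for $t=T-1$. Lemma 1 gives $P^{u+1}\le2P^T$ entrywise for all $u\ge t$, and (5) gives $\sum_{u\ge t}J_u\le2\varepsilon<\log\frac98$. So (8) applies to all these rounds, and

$$\sum_{u\ge t}\log\frac1{\rho_u}\le18\varepsilon+3\sqrt{2\varepsilon T/n}\le0.18+0.43<\log2.$$

By induction, $\prod_{u\ge0}\rho_u\ge\frac12$. Then (5) gives $\Gamma_T\ge\frac12$, a contradiction. ∎

### A.5 Proof of Corollary 1

**Three ratios.** Take three classes with distinct ratios, and call the middle one $0$. Its column $(r_1(0),r_2(0))$ is a strictly positive combination of the other two columns. Those two have different ratios, so $Q_1\ne Q_2$. Since $P^*$ lies strictly between $Q_1$ and $Q_2$, we have $D>0$. Lemma 1 gives $\Gamma_0>0$. Theorem 1 now applies, and so does Theorem 2 with a finite $B$.

**At most two ratios.** By (4), inputs can be treated separately. With one ratio, the prediction is optimal and remains so.

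With two ratios, split the classes into two groups accordingly. Within each group, $r_1$, $r_2$, $p^*$ and all iterates are proportional. The state is therefore the log-odds $y$ of the first group, and the server averages these log-odds. Label the clients so that their own log-odds and the optimal value satisfy $y_2<y^*<y_1$. Initially $y\in(y_2,y_1)$.

By the choice of $\lambda_k$, client $k$ can return any value strictly between $y$ and $y_k$. The next state can thus be any point of

$$\big(y-\pi_2(y-y_2),\ y+\pi_1(y_1-y)\big).$$

This allows any step towards $y^*$ of length at most $\frac12\min\{\pi_1(y_1-y^*),\pi_2(y^*-y_2)\}$, including length zero. So $y^*$ is reached in finitely many rounds and can then be kept. ∎

### A.6 Proof of Theorem 4

**The instance.** The model has a scalar input $x$, parameter $\theta=(y,z)$ and prediction $\mathcal N(x\theta,I)$. Every distillation term then equals $\frac\mu2\|\theta-\theta^t\|^2$ for some $\mu\ge0$. The task losses are functions of the mean output at the real input $x=1$.

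Fix $\gamma=10^{-3}$, $0<\varepsilon\le10^{-5}$, $\omega=10^4\varepsilon^2$ and $X=3+5\omega T$. Define three $C^1$ functions.

- $\psi$ has period $20$ and minimum $0$. Its derivative is $-1$ on $[0,8]$, $+1$ on $[10,18]$, and linear in between. Thus $g=e^{\gamma\psi}$ takes values in $[1,1.01]$, and $g'=-\gamma g$ on $[0,8]$.
- $\chi$ is odd. Its derivative is $1$ on $[0,2]$, falls linearly to $0$ on $[2,3]$, and vanishes afterwards.
- $h$ has derivative $\varepsilon$ up to $X$. The derivative falls linearly to $0$ on $[X,X+\varepsilon]$ and vanishes afterwards.

Start at $\theta^0=(3,0)$, and give each of the losses

$$F_\pm(y,z)=\tfrac12z^2\mp g(y)\chi(z)-h(y)$$

to half of the clients. They are bounded below and $3$-smooth, and $\|\nabla F_\pm-\nabla F\|\le2$. The initial gap is $5\cdot10^4\varepsilon^3T+\varepsilon^2/2$. Since $\|\nabla F\|\ge\varepsilon$ whenever $y\le X$, it suffices to show that $y^t\le3+5\omega t$.

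**Local dynamics.** Consider a client with loss $F_+$, starting from the global model $(y,z)$. The case $F_-$ follows by reflecting $z$. Stability implies $\eta(1+\mu)\le1$, so $q=1-\eta\mu$ lies in $[\eta,1]$. While $|z_r|\le2$,

$$y_{r+1}-y=q(y_r-y)+\eta\big(h'(y_r)+g'(y_r)z_r\big),\qquad z_{r+1}=(q-\eta)z_r+(1-q)z+\eta g(y_r).$$

The second update is a convex combination. By induction, $|z_r|\le1.01$ in every step of every round.

Starting from zero, define

$$\beta_{r+1}=q\beta_r+\eta,\qquad\alpha_{r+1}=q\alpha_r+\eta(1-\alpha_r),\qquad A_r=\beta_r-\alpha_r=\sum_{j<r}\eta q^{r-1-j}\alpha_j.$$

The sequence $\alpha_r$ lies in $[0,1]$ and has increments $\eta(q-\eta)^r$, so it is nondecreasing and concave. Since $|h'+g'z_r|\le2\gamma$, the recursions give

$$|y_r-y|\le2\gamma\beta_r,\qquad z_r-z=\alpha_r(1+e_r-z)\ \text{ for some }e_r\in[0,0.01].\tag{9}$$

Write $\alpha=\alpha_\tau$. Chebyshev's sum inequality and concavity give $A_\tau\ge\frac{\tau-1}{2\tau}\alpha\beta_\tau$. For $\tau\ge3$ this implies $A_\tau\ge\alpha^2/(3-\alpha)$, and we set $a=\alpha^2/(3-\alpha)$. For $\tau=2$ we have $\alpha\in[\eta,2\eta]$, and we set $a=A_2=\eta^2$. In both cases,

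$$\alpha^2/4\le a\le\min\{A_\tau,1\}.$$

Let $r_0$ be the first index with $\beta_{r_0}\ge100$, possibly infinite. For $r\le r_0$ we have $\beta_r\le101$, so $|y_r-y|\le0.21$. If $r_0$ is finite, then $1-q\le\eta/100$. Moreover, $A_r\le\alpha_r\beta_r$ gives $\alpha_r\ge\beta_r/(1+\beta_r)$. So for $r\ge r_0$ we have $\alpha_r\ge0.99$ and, by (9), $z_r\ge\frac12$.

**Bounding jumps.** If $y\le1$, then $y_r\le2$ for all $r$. This is already known for $r\le r_0$. Let $r\ge r_0$. If $y_r\le1$, then $y_{r+1}\le1+2\gamma$. If $y_r\in[1,2]$, then $h'+g'z_r\le\varepsilon-\gamma/2<0$, so $y_{r+1}\le y_r$.

**Bounding one client's progress.** Let $y\in[1,7]$ and $m_r=y_r-y+\gamma z(z_r-z)$. Whenever $y_r\in[0,8]$,

$$\begin{aligned}m_{r+1}&=qm_r+\eta\big[h'(y_r)-\gamma(g(y_r)+z)(z_r-z)-\gamma z^2\big]\\&\le qm_r+\eta\big[\varepsilon-\gamma\big(0.9999\,\alpha_r+z^2(1-\alpha_r)\big)\big].\end{aligned}\tag{10}$$

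The inequality uses (9) and $(1+z+e')(1-z+e)\ge1-z^2-10^{-4}$, valid for $e,e'\in[0,0.01]$ and $|z|\le1.01$. Hence, for $r\le r_0$,

$$m_r\le\varepsilon\beta_r-\gamma(0.9999A_r+z^2\alpha_r).$$

If $\tau>r_0$, this gives $m_{r_0}\le-50\gamma$, and that bound persists. Indeed, $m_r\le-50\gamma$ implies $y_r<8$, because $|\gamma z(z_r-z)|\le3\gamma$. If $y_r\ge0$, then (10) gives $m_{r+1}\le-50\gamma q-0.9\gamma\eta\le-50\gamma$. If $y_r<0$, then $m_{r+1}\le-q+5\gamma\le-50\gamma$.

Using $\beta_\tau=\alpha+A_\tau$ and $\varepsilon\le\gamma/100$, we obtain in all cases

$$m_\tau\le\varepsilon\alpha-\gamma(0.98\,a+z^2\alpha).\tag{11}$$

**Bounding the server's progress.** Keep $y\in[1,7]$ and put $U=y+\gamma z^2/2$. Bars denote averages over all clients, and $\alpha_\pm$ are the averages of $\alpha$ over the two halves. After aggregation,

$$U^+-U=\bar m_\tau+\tfrac\gamma2(z^+-z)^2.$$

By (9), $z^+-z=H-z\bar\alpha$ with $|H|\le\frac12|\alpha_+-\alpha_-|+0.01\bar\alpha$. Completing the square in $z$ gives

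$$\tfrac12(H-z\bar\alpha)^2-z^2\bar\alpha\le\frac{H^2}{2-\bar\alpha}.$$

Next we show that

$$\frac{(\alpha_+-\alpha_-)^2}{4(2-\bar\alpha)}\le\frac34\,\bar a.$$

With two steps and a common $\eta$, the left side is at most $\eta^2/4=\bar a/4$. Otherwise, assume by symmetry that $\alpha_+\ge\alpha_-$. The left side decreases in $\alpha_-\in[0,\alpha_+]$, so it is at most

$$\frac{\alpha_+^2}{8-2\alpha_+}\le\frac38\cdot\frac{\alpha_+^2}{3-\alpha_+}\le\frac34\,\bar a,$$

where the last step is Jensen's inequality.

Since $\bar\alpha\le2\sqrt{\bar a}$, we get $H^2/(2-\bar\alpha)\le(\sqrt{3/4}+0.02)^2\bar a\le0.79\,\bar a$. Combining this with (11),

$$U^+-U\le2\varepsilon\sqrt{\bar a}-0.19\gamma\bar a\le\frac{\varepsilon^2}{0.19\gamma}\le\omega.$$

**Summing over rounds.** These estimates use only $0\le h'\le\varepsilon$, so they hold after shifting $y$ by any multiple of $20$. Let $b\in[20j+3,20j+7]$ and $U\le b$. If $y\ge20j+1$, the last estimate gives $U^+\le b+\omega$. Otherwise, the bound on jumps gives $U^+\le20j+2+\gamma\le b$.

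Start with $b_0=3$ and add $\omega$ in each round. Whenever the value leaves its current interval $[20j+3,20j+7]$, raise it to $20(j+1)+3$. Each raise adds less than $16$ and requires more than $4/\omega$ rounds. Therefore

$$y^t\le U^t\le b_t\le3+5\omega t.$$

**Rescaling.** Replace $F_\pm(\theta)$ by $\frac{3\kappa^2}{4L}F_\pm\big(\frac{2L}{3\kappa}\theta\big)$, and rescale $\theta^0$ accordingly. The new losses are $L$-smooth and have dissimilarity at most $\kappa$. Runs obeying Assumption 6 correspond to such runs on the original instance.

The initial gap is $\frac{3\kappa^2}{4L}(5\cdot10^4\varepsilon^3T+\varepsilon^2/2)$. It is at most $\Delta$ for

$$\varepsilon=10^{-5}\min\Big\{1,\ \frac{\sqrt{L\Delta}}\kappa,\ \Big(\frac{L\Delta}{\kappa^2T}\Big)^{1/3}\Big\}.$$

Up to round $T$, every global gradient has norm at least $\kappa\varepsilon/2$. ∎

### A.7 Proof of Corollary 2

**Upper bound.** Use no generated data and put $s=\eta\tau\le1/(3L)$. Theorem 5.6 of Ye et al. (2024), with $\beta=1$, gives

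$$\min_t\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4\Delta}{sT}+\frac{4sL\sigma^2}{K\tau}+\frac{3s^2L^2\sigma^2}\tau+6s^2L^2\kappa^2.$$

Their proof uses the lower bound $\Phi_{\inf}$ only for the averaged objective, so it may be taken to be $F^*$. Optimize over $s$, using $\sigma^2/\tau\le\kappa^2$ and $L\Delta/T\le(L\Delta\kappa/T)^{2/3}$. Together with $\|\nabla F(\theta^0)\|^2\le2L\Delta$, this gives the claimed order.

**Lower bound.** Since $(L\Delta\kappa/T)^{2/3}\le\kappa^2$, Theorem 4 gives $\Omega(\min\{L\Delta,(L\Delta\kappa/T)^{2/3}\})$.

For the noise term we use Theorem 1 of Arjevani et al. (2023). An algorithm is zero-respecting if each query is supported on coordinates where some earlier stochastic gradient was nonzero. Their theorem gives universal $c_1,c_2>0$ such that, for $\varepsilon\le c_1\sqrt{L\Delta}$, the following holds. There is a single $L$-smooth function with gap at most $\Delta$ at the origin, and an unbiased oracle of variance at most $\sigma^2$, on which every zero-respecting algorithm needs at least $c_2L\Delta\sigma^2/\varepsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$.

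Give this function to all clients, with the model $\mathcal N(x\theta,I)$ and $\theta^0=0$. Whatever the generator knows, every iterate is a linear combination of earlier stochastic gradients. The run is therefore zero-respecting and makes $K\tau T$ queries. This gives $\Omega(\min\{L\Delta,\sigma\sqrt{L\Delta/(K\tau T)}\})$. Taking the harder of the two instances completes the proof. ∎
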